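# Mobility in Cache-Assisted D2D Networks Beyond Exponential Contacts: A Comparison Inequality and a Renewal Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of caching in mobile device-to-device (D2D) networks usually take contact and inter-contact durations to be exponential, although measured durations often are not. In this paper, user pairs follow independent alternating renewal processes with general duration laws of finite mean, and transmission rates do not depend on speed. We prove an analogue of Slepian's inequality for such processes. If two links have the same duty cycle and their duration laws have concave renewal functions, then the link with more frequent and less clustered contacts is smaller in the supermodular order. The condition covers all laws with decreasing failure rate, including many heavy-tailed ones.

It follows that speeding up any such link never lowers the exact data offloading ratio, for any cache placement, file size, deadline and transmission schedule. For laws of finite variance, this criterion is also necessary: higher speed is harmless at all duty cycles and under all schedules if and only if both renewal functions are concave. Within this class, the exponential model with the same means gives an upper bound on performance. At constant speeds and a constant rate, one number per user pair moreover determines the offloading ratio within a factor $1-1/e$, which gives a deterministic $(1-1/e)$-approximate placement.

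## I. Introduction

A mobile device that stores popular content can serve the users it meets and thereby relieve the base station. How much it delivers depends on how often contacts occur and how long they last. Faster movement makes contacts more frequent but also shorter, so even the sign of its effect is unclear.

Wang, Zhang, Song and Letaief [1] studied this question by describing each user pair with an alternating renewal process. They concluded that the data offloading ratio grows with speed. Their argument assumes that both durations are exponential, and it replaces the total communication time by a beta random variable. Measurements, however, show inter-contact durations that follow a power law over a wide range [2], [3]. This paper asks which property of the duration laws is responsible for the gain from speed, and answers the question without approximation.

### A. Related Works

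Mobility-aware placement with a fixed amount of data per contact was studied in [4]. Random contact durations were added in [1], together with a greedy $\frac12$-approximation. A randomized algorithm that repeatedly evaluates the full objective attains $1-1/e$ [5]. Ramesan and Baccelli [6] used convex ordering to study the effect of speed on a queue among moving Poisson interferers.

The closest mathematical work concerns Ross's conjecture that a queue benefits from faster modulation. Chang, Chao and Pinedo [7] and Bäuerle and Rolski [8] proved it for classes of Markov environments. The result of [8] covers finite chains that are stochastically monotone in both time directions, and it proceeds through the supermodular order; see [9] for a survey. That method applies to exponential links, and we take the use of this order from it. A general on-off link, however, is not a Markov process.

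For non-Markov on-off sources, Vanichpun and Makowski [10] gave conditions under which a discrete-time source dominates its independent version. This compares a finite speed with infinite speed. Makowski [11] compared fluid backlogs under variability orders on the durations. We are not aware of an earlier necessary and sufficient criterion for comparing two finite speeds.

### B. Contributions

Let $\mathcal C$ be the class of duration laws with finite mean and concave renewal function. For independent links and speed-independent rates, we prove the following.

- We derive an exact identity for two links with laws in $\mathcal C$ and equal duty cycles. It shows that contact rates and pair correlations order all supermodular statistics, as covariances do for Gaussian processes [12] (Theorem 1).
- Raising the speed of links with laws in $\mathcal C$ never lowers the offloading ratio. If one law lies outside $\mathcal C$ and the other has finite variance, higher speed strictly lowers the ratio for some duty cycle and transmission schedule (Theorem 2).
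- Among laws in $\mathcal C$ with a given mean, one is always at least as good as another exactly when its renewal density is smaller. The exponential law is therefore the best (Theorem 3).
- For laws in $\mathcal C$, constant speeds and the delivery rule of [1], one statistic per pair suffices for a deterministic $(1-1/e)$-approximate placement (Propositions 2 and 3).

### C. Organization

Section II sets up the model and Section III establishes the comparison inequality. Section IV applies it to speed and to the duration laws, and Section V to placement. Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Mobility Model

**Definition 1.** A *link* consists of an inter-contact law $G_0$, a contact law $G_1$ and a speed profile $v$. The laws live on $(0,\infty)$ and have finite means $m_0,m_1$. The profile is a measurable function on $\mathbb R$, bounded away from $0$ and $\infty$. Let $Z$ be the stationary, right-continuous alternating renewal process on $\{0,1\}$ with independent sojourns of laws $G_0,G_1$. The state of the link is
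$$H(t)=Z(\Theta(t)),\qquad \Theta(t)=\int_0^t v(s)\,ds,$$
where $H(t)=1$ means contact. We write
$$p_a=\frac{m_a}{m_0+m_1},\qquad \nu(t)=\frac{v(t)}{m_0+m_1},$$
and call $p_1$ the *duty cycle* and $\nu$ the *contact rate*.

Each pair among $N_u$ users either never meets or is joined by a link. Links are independent and may all differ. Taking $v\equiv\mu$ on every link gives the speed scaling of [1, Lemma 2]. Other profiles let individual links change pace over time. A *rescaled copy* of the law of $T$ is the law of $T/\lambda$, with $\lambda>0$.

**Definition 2.** The renewal measure of a law $G$ with finite mean $m$ is $M=\sum_{n\ge1}G^{*n}$. We write $G\in\mathcal C$ if $x\mapsto M((0,x])$ is concave on $[0,\infty)$.

In that case $M$ has a nonincreasing, locally integrable density $u$. The elementary renewal theorem gives $u\ge1/m$, with equality throughout for the exponential law. The class $\mathcal C$ is closed under rescaling. It contains every finite-mean law with decreasing failure rate, that is, with log-convex survival function [13], and it is strictly larger [14].

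For a link with laws in $\mathcal C$, define the *pair correlations*
$$g_a(s,t)=m_a\,u_a\big(\Theta(t)-\Theta(s)\big),\qquad s<t,\ a\in\{0,1\}.$$
They measure how strongly renewals cluster, and they equal $1$ for exponential durations.

### B. Caching and File Transmission Model

There are $N_f$ files of size $F$, and each user stores at most $K$ of them. Let $x_{j,f}\in\{0,1\}$ indicate that user $j$ stores file $f$. At time $0$, user $i$ requests file $f$ with probability $p^r_{i,f}$. Whatever is missing at the deadline $\tau_0$ is fetched from the base station.

Let $\mathbf H_i(t)$ be the vector of states of the links of user $i$. Data arrive at rate $r_{i,f}(t,\mathbf H_i(t))$. The *delivery rule* $r_{i,f}(t,h)$ is nonnegative, bounded, measurable and nondecreasing in $h$. It may depend on the placement, but not on speeds or duration laws. This allows unequal rates and time-varying resource schedules. The *standard rule*, used in [1], is
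$$r_{i,f}(t,h)=r_0\max_{j\ne i}x_{j,f}h_j .$$

### C. Performance Metric

The deliverable data is $D_{i,f}=\int_0^{\tau_0}r_{i,f}(t,\mathbf H_i(t))\,dt$. Put $\mathcal R_{i,f}=1$ if $x_{i,f}=1$, and $\mathcal R_{i,f}=\mathbb E\min(D_{i,f}/F,1)$ otherwise. The *data offloading ratio* is
$$\mathcal R=\frac1{N_u}\sum_{i,f}p^r_{i,f}\,\mathcal R_{i,f}.$$

We write $\tilde D\le_{\rm cx}D$ if $\mathbb E\varphi(\tilde D)\le\mathbb E\varphi(D)$ for all convex $\varphi:\mathbb R\to\mathbb R$. Since $\min(\cdot/F,1)$ is concave, decreasing each $D_{i,f}$ in this order cannot lower $\mathcal R$.

## III. Theoretical Analysis of Contact Processes

In this section we express the difference between two links exactly, and then show that every term of the expression has a sign.

### A. A Comparison Identity

A *test function* is a real function of a $\{0,1\}$-valued path that depends on its values at finitely many times. It is *supermodular* if
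$$\psi(h\vee h')+\psi(h\wedge h')\ge\psi(h)+\psi(h')\quad\text{for all }h,h'.$$
The path $\alpha|_t\beta$ equals $\alpha$ before $t$ and $\beta$ from $t$ on. The symbols $0$ and $1$ also denote constant paths. When pieces of a path are replaced by signed measures, $\psi$ is integrated against their product.

Let $Y_t^a$ be the path of a link on $[t,\infty)$ when a new sojourn in state $a$ begins at $t$. Let $X_s^a$ be its mirror image on $(-\infty,s)$, in which a new sojourn in state $a$ runs backward from $s$. Define three signed measures of total mass zero:
$$Q_t=\mathrm{Law}(Y_t^1)-\mathrm{Law}(Y_t^0),\quad P_s=\mathrm{Law}(X_s^1)-\mathrm{Law}(X_s^0),\quad J=\delta_1-\delta_0 .$$
Let $N_a(s,dt)$ be the image of $M_a$ under $x\mapsto\Theta^{-1}(\Theta(s)+x)$. For laws in $\mathcal C$,
$$N_a(s,dt)=p_a^{-1}g_a(s,t)\,\nu(t)\,dt. \tag{1}$$

**Lemma 1.** Consider any link and any test function $\psi$, and put $\bar\psi=p_0\psi(0)+p_1\psi(1)$. Then
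$$\bar\psi-\mathbb E\psi(H)=\int\nu(t)\,\psi(J|_tQ_t)\,dt. \tag{2}$$
For every test function $\chi$ of the path on $[s,\infty)$,
$$\chi(J)=\chi(Q_s)+\sum_{a=0}^1\int_{(s,\infty)}\chi(a|_tQ_t)\,N_a(s,dt). \tag{3}$$

*Proof.* See Appendix A.

Now take two links, marking the second with a tilde. We join the past of the first to the future of the second by a constant piece:
$$\Delta_a(s,t)=\psi(P_s|_s\,a\,|_t\tilde Q_t),\qquad \Delta(t)=\psi(P_t|_t\tilde Q_t).$$

**Lemma 2.** If the two links have equal duty cycles and all four laws are in $\mathcal C$, then
$$\begin{aligned}\mathbb E\psi(H)-\mathbb E\psi(\tilde H)={}&\int[\tilde\nu(t)-\nu(t)]\,\Delta(t)\,dt\\&+\sum_{a=0}^1\frac1{p_a}\iint_{s<t}\nu(s)\tilde\nu(t)\,[g_a(s,t)-\tilde g_a(s,t)]\,\Delta_a(s,t)\,ds\,dt.\end{aligned}\tag{4}$$

*Proof.* See Appendix B.

### B. A Slepian-Type Inequality

The signs in (4) come from the fact that a link which has just made contact dominates one which has just lost it.

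**Lemma 3.** If $G_0,G_1\in\mathcal C$, then $\chi(Q_s)\ge0$ for every nondecreasing test function $\chi$ of the path on $[s,\infty)$.

*Proof.* See Appendix C.

**Theorem 1.** Let two links have equal duty cycles, with all four laws in $\mathcal C$. Suppose that, almost everywhere,
$$\tilde\nu\ge\nu,\qquad \tilde g_0\le g_0,\qquad \tilde g_1\le g_1 .$$
Then $\mathbb E\psi(\tilde H)\le\mathbb E\psi(H)$ for every supermodular test function $\psi$.

*Proof.* Fix $s\le t$, neither being a time on which $\psi$ depends. Strassen's theorem [15] states that two laws on a finite partially ordered set that are ordered on nondecreasing functions admit an ordered coupling. By Lemma 3 and its mirror image, we can therefore arrange $\tilde Y_t^1\ge\tilde Y_t^0$ and, independently, $X_s^1\ge X_s^0$ at all relevant times.

Put $h^{bc}=X_s^b|_s\,a\,|_t\tilde Y_t^c$. The join and meet of $h^{10},h^{01}$ are $h^{11},h^{00}$. Hence
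$$\Delta_a(s,t)=\mathbb E\big[\psi(h^{11})+\psi(h^{00})-\psi(h^{10})-\psi(h^{01})\big]\ge0 .$$
The case $s=t$ gives $\Delta(t)\ge0$. Every term in (4) is thus nonnegative. ∎

**Proposition 1.** Under the assumptions of Theorem 1, replace a link $H$ of a network by $\tilde H$. Whatever the laws of the other links, $\tilde D_{i,f}\le_{\rm cx}D_{i,f}$ for all $i,f$.

*Proof.* Given the other links, $D_{i,f}=c+\int_0^{\tau_0}w(t)H(t)\,dt$ with $w$ bounded and nonnegative. For a partition $(t_k)$ of $[0,\tau_0]$, put $w_k=\int_{t_k}^{t_{k+1}}w$. If $\varphi$ is convex, then $\varphi(c+\sum_kw_kh(t_k))$ is supermodular, so Theorem 1 applies to it. The paths have finitely many jumps, so the sums converge boundedly to the integrals as the mesh tends to zero. Averaging over the other links completes the proof. ∎

## IV. Effect of User Moving Speed and Duration Laws

### A. Effect of Moving Speed

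**Theorem 2.**

(a) Suppose that the speed profiles of some links are raised pointwise, and that the laws of those links are in $\mathcal C$. Then every $D_{i,f}$ decreases in the convex order. In particular, $\mathcal R$ does not decrease, for any placement, file size, deadline and delivery rule.

(b) Let $G\notin\mathcal C$ have finite mean, and let $G'$ have finite variance. Form a link from these two laws, in either order, with the $G'$-durations divided by $\lambda$. For every sufficiently large $\lambda$, there are a two-user network with this link and constant speeds $\mu<\mu'$ such that $\mathcal R(\mu')<\mathcal R(\mu)$. Its delivery rule has the form $r_0h\,\mathbf 1_A(t)$, where $A$ is a union of two intervals.

Consequently, for $G_0,G_1$ of finite variance, higher speed never lowers $\mathcal R$ in any network built from rescaled copies of them, under any delivery rule, if and only if $G_0,G_1\in\mathcal C$.

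*Proof.* For (a), raise the profiles one at a time. If $\tilde v\ge v$, then $\tilde\nu\ge\nu$ and $\tilde\Theta(t)-\tilde\Theta(s)\ge\Theta(t)-\Theta(s)$. Since $u_a$ is nonincreasing, $\tilde g_a\le g_a$, and Proposition 1 applies. For (b), see Appendix D. ∎

**Remark.** Part (a) holds for every placement, and hence for the optimal value of $\mathcal R$. By conditioning, it also holds for random profiles that are independent of the processes $Z$. Such profiles may be arbitrarily correlated across links.

**Remark.** Part (b) chooses the duty cycle and uses a schedule $A$ that stays fixed as the users accelerate. It does not assert that $\mathcal C$ is necessary at one prescribed duty cycle, or for a common speed-up under the standard rule.

### B. Effect of the Duration Laws

**Theorem 3.** Let $G,\tilde G,G'\in\mathcal C$, where $G$ and $\tilde G$ have the same mean and renewal densities $u,\tilde u$. Consider links formed, in either order, from $G$ and a rescaled copy of $G'$. The following are equivalent.

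1. For every rescaling, network and delivery rule, replacing $G$ by $\tilde G$ on such a link does not lower $\mathcal R$.
2. $\tilde u\le u$ almost everywhere.

In particular, if all laws of a network are in $\mathcal C$, the exponential model with the same means gives an upper bound on $\mathcal R$ for every placement.

*Proof.* Condition 2 implies condition 1 by Proposition 1. The last claim follows because $u\ge1/m$. For the converse, see Appendix D. ∎

## V. Mobility-Aware Caching Strategy

Throughout this section, all laws are in $\mathcal C$, speeds are constant, and the standard rule is used with $F\le r_0\tau_0$.

### A. Pairwise Bounds

For $j\ne i$, let $H_{i,j}$ be the state of the pair and define
$$\rho_{i,j}=\mathbb E\min\Big(\frac{r_0}{F}\int_0^{\tau_0}H_{i,j}(t)\,dt,\ 1\Big).$$
Put $\rho_{i,i}=1$. Thus $\rho_{i,j}$ is the expected fraction of a file that user $j$ alone can supply to user $i$. It can be estimated from the trace of that pair without fitting any distribution.

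**Proposition 2.** Under the assumptions of this section, every placement satisfies
$$1-\prod_j(1-\rho_{i,j}x_{j,f})\ \le\ \mathcal R_{i,f}\ \le\ \min\Big(1,\sum_j\rho_{i,j}x_{j,f}\Big). \tag{5}$$

*Proof.* See Appendix E.

**Remark.** The lower bound is an application of Theorem 2(a). Slowing a link while other helpers are in contact packs the remaining time into a single interval, and this can only make the link less useful.

### B. Cache Placement Algorithm

Let $\Phi(x)$ and $L(x)$ be the left and right sides of (5), summed with weights $p^r_{i,f}/N_u$. For every fractional $x$ with entries in $[0,1]$,
$$\Phi(x)\ge(1-1/e)L(x). \tag{6}$$
Indeed, $\prod_j(1-a_j)\le e^{-\sum_ja_j}$ for $a_j\in[0,1]$, and $1-e^{-s}\ge(1-1/e)\min(1,s)$.

The bounds (5) therefore bring the problem within reach of the rounding method of Ageev and Sviridenko [16], which was used for static caching networks in [17].

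**Algorithm 1.**

1. Find $x^*$ maximizing $L(x)$ subject to $0\le x_{j,f}\le1$ and $\sum_fx_{j,f}\le K$. This is a linear program with $2N_uN_f$ variables. Set $x=x^*$.
2. For $j=1,\dots,N_u$, compute the scores
$$\sum_ip^r_{i,f}\,\rho_{i,j}\prod_{k\ne j}(1-\rho_{i,k}x_{k,f}),$$
and replace row $j$ of $x$ by the indicator of the $\min(K,N_f)$ files with the highest scores.

**Proposition 3.** Under the assumptions of this section, and given the numbers $\rho_{i,j}$, Algorithm 1 runs in polynomial time and attains at least $1-1/e$ of the optimal offloading ratio.

*Proof.* The function $\Phi$ is affine in each row, with nonnegative coefficients proportional to the scores. Step 2 thus never lowers $\Phi$. By (5) and (6), the output $x$ satisfies
$$\mathcal R(x)\ge\Phi(x)\ge\Phi(x^*)\ge(1-1/e)L(x^*)\ge(1-1/e)\max\mathcal R .\qquad∎$$

## VI. Examples

*Laws in $\mathcal C$.* By [13], the class contains:

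- all finite-mean mixtures of exponentials;
- gamma and Weibull laws with shape at most $1$;
- power laws with survival function $(1+t/\sigma)^{-\alpha}$, $\alpha>1$;
- power laws with cutoff, $(1+t/\sigma)^{-\alpha}e^{-t/\theta}$, $\alpha>0$.

*Laws outside $\mathcal C$.* We always have $M((0,x])\le G(x)/(1-G(x))$, while $\mathcal C$ requires $M((0,x])\ge x/m$. Hence $G\notin\mathcal C$ whenever $G(x)/x\to0$ as $x\downarrow0$. This excludes log-normal laws and laws with a positive minimum duration. A lack of short durations can thus destroy the gain from speed, whereas a heavy tail need not.

*Speed can hurt.* Use the two-slot schedule of Appendix D, in the limit of short slots. If both durations equal $1$, the requester obtains the whole file at speed $1$ and half of it, on average, at speed $2$. Next, let each contact be one unit exponential and each inter-contact duration the sum of two. The link is then driven by a cycle on three states, and (8) gives
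$$\frac59-\frac29e^{-3\mu/2}\cos\frac{\sqrt3\,\mu}2,$$
which oscillates in $\mu$.

*The exponential fit can be far too optimistic.* Take one helper, the standard rule and $F=p_1r_0\tau_0$. With exponential durations and small means $m_0,m_1$, the requester's ratio is close to $1$. Now let the inter-contact duration be exponential with mean $m_0(1-\eta)/\eta$ with probability $\eta$, and with mean $m_0\eta/(1-\eta)$ otherwise. Its mean is still $m_0$. As $\eta\to0$, the window lies inside one long inter-contact period with probability tending to $p_0$. The ratio is then at most $p_1+o(1)$.

*Independence alone does not give (5).* Take two helpers whose durations all equal $1$, with $\tau_0=3$ and $F/r_0=1+\varepsilon$. The phase $s$ of each link is uniform on $[-1,1]$, and its time out of contact is $2-|s|$. Hence $1-\rho=\varepsilon^2/(2+2\varepsilon)$, and (5) would bound the missing fraction by $O(\varepsilon^4)$. However, both phases lie in $[-\varepsilon/8,\varepsilon/8]$ with probability $\varepsilon^2/64$, and then at least $r_0\varepsilon/2$ of the file is missing. The missing fraction is therefore at least of order $\varepsilon^3$.

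## VII. Conclusions

For independent alternating renewal links and speed-independent rates, concavity of both renewal functions guarantees that higher speed never harms offloading. For finite variances, it is also necessary if the guarantee is to hold at all duty cycles and under all schedules. The same comparison inequality ranks duration laws within this class and, under the standard rule, reduces placement to one statistic per pair at the cost of a factor $1-1/e$. We leave open an exact criterion at a fixed duty cycle, and the case of rates that fall with speed.

## Appendix

### A. Proof of Lemma 1

Let $\psi$ depend on the times $t_1<\dots<t_n$, and define $H^t(x)=H(\max(x,t))$. Then $\psi(H^{t_1})=\psi(H)$ and $\mathbb E\psi(H^{t_n})=\bar\psi$. The map $t\mapsto\psi(H^t)$ changes only when $H$ switches. It jumps by $\psi(J|_tH)$ at a switch into state $1$, and by $-\psi(J|_tH)$ at a switch into state $0$.

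Switches of each type have intensity $\nu(t)$. Under the Palm law of a switch into $a$ at $t$, the future is distributed as $Y_t^a$. The Campbell–Mecke formula [18] therefore gives
$$\bar\psi-\mathbb E\psi(H)=\int_{t_1}^{t_n}\nu(t)\big[\mathbb E\psi(J|_tY_t^1)-\mathbb E\psi(J|_tY_t^0)\big]dt .$$
The integrand vanishes outside $[t_1,t_n]$, since $J$ and $Q_t$ have mass zero. This proves (2).

For (3), fix $a$. Let $s=S_0<S_1<\cdots$ be such that the increments of $\Theta(S_k)$ are independent with law $G_a$. Put $A_k=\mathbb E\chi(a|_{S_k}Y^a_{S_k})$, where the continuation uses new durations. Then $A_0=\mathbb E\chi(Y_s^a)$, and $A_k\to\chi(a)$ because $S_k\to\infty$.

A sojourn in state $a$ is followed by a new sojourn in state $1-a$, so $A_{k-1}=\mathbb E\chi(a|_{S_k}Y^{1-a}_{S_k})$. Hence
$$A_k-A_{k-1}=(2a-1)\,\mathbb E\chi(a|_{S_k}Q_{S_k}).$$
The integrand is bounded and vanishes for large $S_k$, and $N_a(s,\cdot)$ is locally finite. Summing over $k\ge1$ gives
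$$\chi(a)-\mathbb E\chi(Y_s^a)=(2a-1)\int\chi(a|_tQ_t)\,N_a(s,dt).$$
Subtracting the case $a=0$ from the case $a=1$ yields (3). ∎

### B. Proof of Lemma 2

The time reversal of $Z$ has the same law as $Z$, so Lemma 1 has a mirror image with $P$ in place of $Q$. The convention at a joining time is irrelevant here, because joining times are integrated against densities.

The constant $\bar\psi$ is the same for both links. Applying (2) to $\tilde H$ and its mirror image to $H$, we obtain
$$\mathbb E\psi(H)-\mathbb E\psi(\tilde H)=\int\tilde\nu(t)\,\psi(J|_t\tilde Q_t)\,dt-\int\nu(s)\,\psi(P_s|_sJ)\,ds. \tag{7}$$
Expand the first $J$ by the mirror image of (3) for $H$, and the second by (3) for $\tilde H$. Using (1),
$$\psi(J|_t\tilde Q_t)=\Delta(t)+\sum_a\frac1{p_a}\int_{-\infty}^tg_a(s,t)\,\nu(s)\,\Delta_a(s,t)\,ds,$$
$$\psi(P_s|_sJ)=\Delta(s)+\sum_a\frac1{p_a}\int_s^\infty\tilde g_a(s,t)\,\tilde\nu(t)\,\Delta_a(s,t)\,dt .$$
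The functions $\Delta_a$ are bounded and vanish unless $t_1\le s\le t\le t_n$. The pair correlations are integrable on this triangle. Substituting into (7) and applying Fubini's theorem gives (4). ∎

### C. Proof of Lemma 3

After a change of clock we may assume $v\equiv1$. We use induction on the number $n$ of times on which $\chi$ depends, for all starting times $s$ at once. For $n=0$ we have $\chi(Q_s)=0$.

Let the times be $t_1<\dots<t_n$. It suffices to treat $\chi+\varepsilon h(t_1)$ for each $\varepsilon>0$, so we may assume $\chi(1,\cdot)\ge\chi(0,\cdot)+\varepsilon$. For $x\ge0$ and $z>0$, define the bounded functions
$$d(x)=\chi(Q_{t_1-x}),\qquad e_a(z)=\chi(a|_{t_1+z}Q_{t_1+z}).$$
We must show $d\ge0$. The induction hypothesis gives $e_a\ge0$, and $e_a$ vanishes for $z>t_n-t_1$. Applied to $\chi(0,\cdot)$, it also gives
$$d(0)\ge\varepsilon+\chi(0,\cdot)(Q_{t_1})\ge\varepsilon.$$

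Put $u=u_0+u_1$. With $s=t_1-x$, equation (3) becomes
$$d(x)+\int_0^xu(x-z)d(z)\,dz=k(x),$$
where
$$k(x)=\chi(J)-\sum_a\int_0^\infty u_a(x+z)e_a(z)\,dz .$$
Since $u_a$ is nonincreasing and $e_a\ge0$, the function $k$ is nondecreasing. Local integrability of $u$ makes both $k$ and the convolution continuous, so $d$ is continuous.

Positivity for Volterra equations of this kind is classical [19], and we include a proof. Suppose that $d$ has a first zero $x_0>0$. Choose $\eta\in(0,x_0)$ with $\int_0^\eta u<1$, and let $x$ maximize $d$ on $[x_0-\eta,x_0]$. Then $d(x)>0$, and
$$\begin{aligned}0\le k(x_0)-k(x)&=-d(x)+\int_x^{x_0}u(x_0-z)d(z)\,dz+\int_0^x[u(x_0-z)-u(x-z)]d(z)\,dz\\&\le-d(x)\Big(1-\int_0^\eta u\Big)<0 .\end{aligned}$$
This contradiction shows that $d>0$ on $[0,\infty)$. ∎

### D. Proof of the Converses in Theorems 2 and 3

We use three facts from [20, Chs. 1 and 3]. A *Bernstein function* is a nonnegative function on $(0,\infty)$ with completely monotone derivative.

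- Completely monotone functions are exactly the Laplace transforms of nonnegative measures.
- Both classes are closed under finite pointwise limits.
- Every Bernstein function $b$ satisfies $b(z)/z=\beta+\int_0^\infty e^{-zx}k(x)\,dx$, with $\beta\ge0$ and $k\ge0$ nonincreasing.

A hat denotes the Laplace transform.

*A two-slot network.* Take two users and one file, stored only by user 2, so that $\mathcal R=(1+\mathcal R_{1,1})/2$. Let $\tau_0=2$, $F=r_0\varepsilon$ and $A=[0,\varepsilon]\cup[1,1+\varepsilon]$. At constant speed $\mu$, right continuity gives
$$\lim_{\varepsilon\downarrow0}\mathcal R_{1,1}=p_1+\gamma(\mu),\qquad\gamma(x)=\Pr[Z(0)=0,\,Z(x)=1]. \tag{8}$$

At unit speed, let $d(x)=\Pr[Y_0^1(x)=1]-\Pr[Y_0^0(x)=1]$. Apply (2) to $\psi=h(0)h(x)$ and (3) to $\chi=h(x)$. This gives $\gamma(x)=\nu\int_0^xd$ and $d+(M_0+M_1)*d=1$.

Now let the two laws be $G$ and $G'$, with means $m,m'$ and renewal measures $M,M'$, and divide the $G'$-durations by $\lambda$. Then
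$$\hat\gamma(z)=\frac{\nu\hat d(z)}z,\qquad \frac1{\hat d(z)}=z\big[1+\hat M(z)+\hat M'(z/\lambda)\big]. \tag{9}$$
Put $\kappa=\lambda/m'$. Since $w\hat M'(w)\to1/m'$ as $w\downarrow0$, we have $\kappa\hat d(z)\to1$ as $\lambda\to\infty$.

*Theorem 2(b).* Suppose that $\gamma$ is nondecreasing for a sequence $\lambda\to\infty$. For these $\lambda$ we have $d\ge0$ almost everywhere, so $\hat d$ is completely monotone. The function $b_\lambda=\kappa-\kappa^2\hat d$ then has a completely monotone derivative. Moreover,
$$b_\lambda(0+)=\kappa-\frac{\kappa^2}{\kappa+1/m}>0,$$
so $b_\lambda$ is a Bernstein function.

Because $G'$ has finite variance, a second-order expansion of its Laplace transform shows that $\hat M'(w)-1/(m'w)$ has a finite limit $c$ as $w\downarrow0$. By (9),
$$b_\lambda(z)=\kappa\hat d(z)\Big(\frac1{\hat d(z)}-\kappa\Big)\longrightarrow z\big[1+c+\hat M(z)\big].$$
The limit is again a Bernstein function. By uniqueness of Laplace transforms, $M$ has a nonincreasing density on $(0,\infty)$, that is, $G\in\mathcal C$.

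Thus, if $G\notin\mathcal C$, then for every large $\lambda$ there are $\mu<\mu'$ with $\gamma(\mu')<\gamma(\mu)$. Here $\mu>0$, since $\gamma(0)=0\le\gamma$. By (8), $\mathcal R(\mu')<\mathcal R(\mu)$ for small $\varepsilon$.

*Theorem 3.* Condition 1 and (8) give $\tilde\gamma\ge\gamma$ for every $\lambda$. The two links have the same $\nu$, so by (9) the function
$$\frac{\kappa^2}\nu\big(\hat{\tilde\gamma}-\hat\gamma\big)=\big(\hat M-\hat{\tilde M}\big)\,(\kappa\hat d)\,(\kappa\hat{\tilde d})$$
is completely monotone. Letting $\lambda\to\infty$ shows that $\hat M-\hat{\tilde M}$ is completely monotone. Hence $M\ge\tilde M$ as measures, and $u\ge\tilde u$ almost everywhere. ∎

### E. Proof of Proposition 2

If $x_{i,f}=1$, all three terms of (5) equal $1$, so assume $x_{i,f}=0$. The time covered by several helpers is at most the sum of their contact times. Subadditivity of $\min(\cdot,1)$ then gives the upper bound.

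For the lower bound, absorb the constant speeds into the laws and put $y=\tau_0-F/r_0\ge0$. For a set $S$ of helpers, let $W_S\subseteq[0,\tau_0]$ be the set of times at which none of them is in contact with $i$. The expected fraction of the file that $S$ fails to deliver is
$$\Lambda(S)=\frac{\mathbb E(|W_S|-y)_+}{\tau_0-y}.$$
Since $\Lambda(\varnothing)=1$, it suffices to prove
$$\Lambda(S\cup\{j\})\le(1-\rho_{i,j})\Lambda(S),\qquad j\notin S. \tag{10}$$
This is trivial if $i$ and $j$ never meet. Otherwise, let $V=1-H_{i,j}$ and define
$$\ell(w)=\mathbb E\Big(\int_0^wV-y\Big)_+ .$$
Differentiating along each path and using stationarity gives
$$\ell(w)=\int_0^w\Pr\Big[V(0)=1,\ \int_{-t}^0V>y\Big]dt .$$
The integrand is nondecreasing in $t$ and vanishes for $t\le y$. Thus $\ell$ is convex and vanishes on $[0,y]$. Since $\ell(\tau_0)=(\tau_0-y)(1-\rho_{i,j})$,
$$\ell(w)\le(1-\rho_{i,j})(w-y)_+,\qquad0\le w\le\tau_0. \tag{11}$$

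Fix a measurable $W\subseteq[0,\tau_0]$. Let $v$ equal $1$ on $W$ and $\varepsilon\in(0,1)$ elsewhere, and let $\Theta$ be its clock. Apply Theorem 2(a) to the profiles $v\le1$ and the rule $h\,\mathbf 1_W(t)$. This gives
$$\mathbb E\Big(\int_WV(t)\,dt-y\Big)_+\le\mathbb E\Big(\int_WV(\Theta(t))\,dt-y\Big)_+\le\ell(\Theta(\tau_0)).$$
The second inequality holds because
$$\int_WV(\Theta(t))\,dt\le\int_0^{\tau_0}V(\Theta(t))v(t)\,dt=\int_0^{\Theta(\tau_0)}V .$$
As $\varepsilon\downarrow0$, we have $\Theta(\tau_0)\to|W|$. By (11),
$$\mathbb E\Big(\int_WV-y\Big)_+\le(1-\rho_{i,j})(|W|-y)_+ .$$
Finally, $W_S$ is independent of $V$, and $|W_{S\cup\{j\}}|=\int_{W_S}V$. Taking $W=W_S$ and averaging proves (10). ∎
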